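# Sharp asymptotics for the MLE in Gaussian tensor matching (Fixed order, non-symmetric and symmetric observations)

Claude

*Autonomous unpublished manuscript*

## 1 Preliminary

**Correlated Gaussian observations.**

Fix an order $m\ge2$. The entries of a tensor are indexed by a set $\Omega$ of *edges*, of size $N$. We allow three choices of $\Omega$:

- all tuples in $[n]^m$ (the non-symmetric model of Hu (2022));
- all multisets of size $m$ in $[n]$ (super-symmetric tensors);
- all $m$-subsets of $[n]$ (weighted hypergraphs; for $m=2$, the Gaussian Wigner model).

The last two are the *symmetric models*. The pairs $(A_\omega,B'_\omega)$, $\omega\in\Omega$, are independent and bivariate normal, with standard marginals and correlation $\rho\in(0,1)$. For a permutation $\sigma$ of $[n]$, write $(A^\sigma)_\omega=A_{\sigma\omega}$. We observe $A$ and $B=(B')^{\pi^*}$, where the permutation $\pi^*$ is unknown.

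**MLE.**

The MLE $\hat\pi$ maximizes $\langle A^\sigma,B\rangle=\sum_{\omega\in\Omega}A_{\sigma\omega}B_\omega$. Its success probability $P_s=\mathbb P(\hat\pi=\pi^*)$ does not depend on $\pi^*$, and we put $P_e=1-P_s$. The MLE is the posterior mode under the uniform prior. Hence no estimator has an average or worst-case success probability above $P_s$.

Put
$$L=\log n,\qquad \theta=\rho/\sqrt{1-\rho^2},\qquad \lambda=\theta\sqrt N .$$
In the proofs we take $\pi^*=\mathrm{id}$. Then $Y=B/\sqrt{1-\rho^2}$ equals $\theta A+Z$, with $Z$ standard normal and independent of $A$. Up to a null set, the MLE fails exactly when some $\sigma\neq\mathrm{id}$ has
$$\Delta(\sigma):=\langle A^\sigma-A,Y\rangle=-\tfrac\theta2\|A^\sigma-A\|^2+\langle A^\sigma-A,Z\rangle\ \ge 0. \tag{1}$$
In particular, $P_s$ is nondecreasing in $\rho$.

**Earlier results.**

In the non-symmetric model, Hu (2022) proves $P_s\to1$ when $\rho^2\ge C_0L/n^{m-1}$, for an unspecified constant $C_0$.

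In the Wigner model, Ganassali (2020) proves $P_s\to1$ for $n\rho^2\ge(4+\varepsilon)L$, and $P_s\to0$ for $n\rho^2\le4L-\log L-\omega(1)$. Wu, Xu and Yu (2022) independently obtain the constant $4$, and also exclude partial recovery when $n\rho^2\le(4-\varepsilon)L$. The gap between Ganassali's two conditions persists in the more general results of Ahmad Yarandi and Ganassali (2026). For hypergraphs, Yuan and Shang (2022) find the threshold for testing correlation.

**Notation.**

A bare $\pi$ is the circle constant and $\zeta$ is the Riemann zeta function. The standard normal density, distribution function and tail are $\phi,\Phi,\bar\Phi$, and $\phi_v$ is the density of $\mathcal N(0,v)$. Limits are taken as $n\to\infty$. Constants $c,C>0$ may depend on $m$ and on other fixed parameters. An event is *typical* if it fails with probability $O(n^{-4m})$.

For a permutation $\sigma$, let $F$ be its set of fixed points, $d=n-|F|$ and $x=|F|/n$. At most $n^d$ permutations have a given $d$. Let $e(\sigma)$ be the number of edges that $\sigma$ moves, and let $\Omega_F$ be the set of edges with all vertices in $F$.

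## 2 Theorem

Define $b$ by $n!\,\bar\Phi(b)=1$. Then $b=\sqrt{2\log n!}+o(1)$ and $b^2=2nL-2n+O(L)$. For a transposition $\tau$, put $\nu=e(\tau)/2$; in the non-symmetric model, $\nu=(n^m-(n-2)^m)/2$. Let
$$q=\mathbb P(T_\nu>\theta\sqrt\nu),$$
where $T_\nu$ has Student's distribution with $\nu$ degrees of freedom.

**Theorem 1** (Success and error probabilities for order at least three)**.** *Fix $m\ge3$ and one of the three models.*

*(i) Uniformly over $\rho\in(0,1)$,*
$$P_s=(1+o(1))\int_{\mathbb R}\phi(t-\lambda)\,\Phi(t)^{n!-1}\,dt .$$
*In particular, $P_s\to1$ if and only if $\lambda-\sqrt{2\log n!}\to+\infty$.*

*(ii) Uniformly over all $\rho\in(0,1)$ with $\lambda\ge b$,*
$$P_e=(1+o(1))\Big[\bar\Phi(\lambda-b)+\binom n2 q\Big].$$

Together, the two parts determine both $P_s$ and $P_e$ up to a factor $1+o(1)$ at every correlation, however small either probability is.

**Theorem 2** (Threshold for order two)**.** *Let $m=2$, in one of the three models. Suppose that, for a fixed real $\gamma$,*
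$$\frac{N\rho^2}{2n}=\log n-\frac{\gamma+o(1)}{\log n}.$$

*(i) If $\gamma<4\pi^2$, then $P_e=(1+o(1))\dfrac{\zeta(3/2)-1}{\sqrt{4\pi\log n}}$.*

*(ii) If $\gamma>4\pi^2$, then $P_e\to1$.*

By monotonicity, the exact recovery threshold for $m=2$ is therefore
$$n\rho^2=2\log n-\frac{8\pi^2+o(1)}{\log n}\quad\text{(non-symmetric)},\qquad n\rho^2=4\log n-\frac{16\pi^2+o(1)}{\log n}\quad\text{(symmetric)}.$$

**Corollary 1** (Optimal constant)**.** *Fix $m\ge2$. Let $C_*=2$ in the non-symmetric model and $C_*=2\cdot m!$ in the symmetric models. If $\rho^2\ge C_*L/n^{m-1}$, then $P_s\to1$. If $\rho^2\le C_0L/n^{m-1}$ for a fixed $C_0<C_*$, then $P_s\to0$.*

The proofs use Propositions 1–5, which are stated and proved afterwards.

**Proof of Theorem 1.** Let $U=A/\|A\|$ and $\Lambda=\theta\|A\|$; these are independent. Put $r_\sigma=\langle U^\sigma,U\rangle$ and $X=\langle U,Y\rangle=\Lambda+\langle U,Z\rangle$. Then $\Delta(\sigma)\ge0$ if and only if
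$$\langle U^\sigma-r_\sigma U,Z\rangle\ge(1-r_\sigma)X .$$
The variable $X$ is independent of the collection formed by $U$ and all the left-hand sides. Hence
$$g(t)=\mathbb P(\hat\pi=\mathrm{id}\mid X=t)$$
is nondecreasing and does not depend on $\rho$. Given $U$, the left-hand side has variance $1-r_\sigma^2$. So for $t\ge0$,
$$\mathbb P(\Delta(\sigma)\ge0\mid U,X=t)\le w_\sigma(t):=\exp\Big(-\frac{t^2}2\cdot\frac{1-|r_\sigma|}{1+|r_\sigma|}\Big). \tag{2}$$

Let $\alpha=1/(100m)$. Call $\sigma$ *near* if $2\le d\le\alpha n$ and *far* if $d>\alpha n$. Let $E_{\rm near}$ and $E_{\rm far}$ be the events that some permutation of that kind has $\Delta(\sigma)\ge0$.

*Step 1: the function $g$.* We use the normal comparison inequality of Li and Shao (2002). For $k$ jointly Gaussian standard variables $G_i$ with correlations $r_{ij}$, it states that
$$\big|\mathbb P(\max_i G_i\le t)-\Phi(t)^k\big|\le\frac14\sum_{i<j}|r_{ij}|\exp\Big(-\frac{t^2}{1+|r_{ij}|}\Big).$$
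Apply it, given $U$, to $M=\max_\sigma\langle U^\sigma,Z\rangle$. Each row of the correlation matrix is a rearrangement of $(r_\sigma)$, so the bound is at most
$$n!\,e^{-t^2/2}\sum_{\sigma\ne\mathrm{id}}|r_\sigma|w_\sigma(t).$$
For $t=b+y/b$ with $y$ fixed, we have $n!e^{-t^2/2}=O(b)$. By Proposition 2, the bound is typically $O(bn^{-3/4}+b^2n^{-5/4})=o(1)$. Therefore
$$\mathbb P(M\le b+y/b)\to\exp(-e^{-y}).$$

Taking $\rho=0$ and using the symmetry between permutations shows that $M$ has density $n!\,\phi g$. Also $n!\,\phi(b+y/b)/b\to e^{-y}$ locally uniformly. Thus, on every bounded interval,
$$\int e^{-y}g(b+y/b)\,dy\to\int e^{-y}\exp(-e^{-y})\,dy .$$
Since $g$ is monotone with values in $[0,1]$, it follows that
$$g(b+y/b)\to\exp(-e^{-y})\quad\text{uniformly in }y\in\mathbb R. \tag{3}$$
The same statements hold for $g_0=\Phi^{n!-1}$ and the maximum $M_0$ of $n!$ independent standard normals.

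*Step 2: part (i).* For $l\ge0$, put
$$\Psi(l)=\int\phi(t-l)g(t)\,dt=\frac{e^{-l^2/2}}{n!}\,\mathbb Ee^{lM}.$$
Define $\Psi_0$ in the same way from $g_0$ and $M_0$. Then $P_s=\mathbb E\Psi(\Lambda)$.

Fix $K$ and let $t_K=b-K/b$. Since $e^{lM}$ is nondecreasing in $M$,
$$\mathbb E[e^{lM};M<t_K]\le\mathbb P(M<t_K)\,\mathbb Ee^{lM}.$$
So the range $t<t_K$ contributes at most a fraction $\exp(-e^K)+o(1)$ of $\Psi(l)$, and likewise of $\Psi_0(l)$. On $t\ge t_K$, (3) gives $g/g_0\to1$ uniformly. Letting $K\to\infty$, we obtain $\Psi/\Psi_0\to1$ uniformly on $[0,\infty)$.

It remains to replace $\Lambda$ by $\lambda$. The function $\Psi_0$ is increasing. It is also log-concave, being a convolution of log-concave functions. Hence on $[0,\infty)$,
$$0\le(\log\Psi_0)'\le(\log\Psi_0)'(0)=\mathbb EM_0\le2b .$$
If $\lambda\le2b$, then $b\theta\le2b^2/\sqrt N\to0$, because $m\ge3$. The variable $\|A\|-\sqrt N$ has sub-Gaussian tails uniformly in $N$, so $\mathbb E\Psi_0(\Lambda)/\Psi_0(\lambda)\to1$. If $\lambda>2b$, both $\mathbb E\Psi_0(\Lambda)$ and $\Psi_0(\lambda)$ tend to $1$.

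This proves the formula in (i). The criterion follows because (3) for $g_0$ gives $\Psi_0(\lambda)=\Phi(\lambda-b)+o(1)$.

*Step 3: near errors.* From now on, $\lambda\ge b$. Put $J=\frac\nu4\log(1+\theta^2)$. Proposition 1(a),(d) gives
$$\nu=(1+o(1))\frac{mN}n,\qquad J\ge(1-o(1))\frac{mL}2,\qquad q=e^{-(2+o(1))J}.$$
It also gives $e(\sigma)\ge0.99\,d\nu$ for near $\sigma$. Since $m\ge3$,
$$\sum_{\sigma\text{ near},\ d\ge3}(1-\rho^2)^{e(\sigma)/4}\le\sum_{d\ge3}(ne^{-0.99J})^d\le2n^3e^{-2.97J}=o(n^2q).$$
By Proposition 1(c), this sum bounds the probability of a near error with $d\ge3$.

Three times the same sum bounds $\sum_{\tau\ne\tau'}\mathbb P(\Delta(\tau)\ge0,\Delta(\tau')\ge0)$, where $\tau,\tau'$ range over transpositions. Indeed, $\tau\tau'$ has $d\in\{3,4\}$ and arises from at most three ordered pairs. The Bonferroni inequalities give
$$\mathbb P(E_{\rm near})=(1+o(1))\binom n2q. \tag{4}$$

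*Step 4: far errors.* Suppose first that $J\ge5mL/4$. Every $\sigma$ has $e(\sigma)\ge0.9\,d\nu/m$, so
$$\mathbb P(E_{\rm far})\le\sum_{d>\alpha n}(ne^{-0.9J/m})^d\le e^{-cnJ}=o(q).$$
Moreover, $\lambda^2\ge(4-o(1))nJ/m\ge(5-o(1))nL$. Hence $\lambda-b\ge\lambda/3$ and $\bar\Phi(\lambda-b)\le e^{-cnJ}=o(q)$. In this case (ii) follows from (4).

Now suppose that $J<5mL/4$. Then $q\ge n^{-3m}$ and $\theta=O(\sqrt L/n)$. With $\delta=n^{-1/4}$, we typically have $|\Lambda-\lambda|\le\delta$. Therefore
$$\mathbb P(X\le b\pm\delta)=(1+o(1))\bar\Phi(\lambda-b)+o(q),\qquad\mathbb P(X\le b-L)=o(q). \tag{5}$$
To see the first estimate, note that for $\lambda-b\le L$ a shift by $2\delta$ changes the normal tail by a factor $1+o(1)$. For $\lambda-b>L$, all the tails involved are $o(q)$.

The probability $\mathbb P(E_{\rm far}\mid X=t)$ is nonincreasing in $t$. By (2) and Proposition 2, at $t=b+\delta$ it is $O(be^{-b\delta}+n^{-4m})=o(q)$.

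For $b-L\le t\le b-\delta$, the conditional probability of an error tends to $1$ uniformly, by (3). That of $E_{\rm near}$ tends to $0$ uniformly, by (2) and Proposition 2. With (5), these facts give
$$\mathbb P(E_{\rm far}\setminus E_{\rm near})=(1+o(1))\bar\Phi(\lambda-b)+o(q).$$
Adding (4) proves (ii). $\square$

**Proof of Theorem 2.** Put $s^2=\lambda^2/(2n)$ and $d_0=n/L^{10}$. Since $\theta^2-\rho^2=O(L^2/n^2)$, we have $s^2=L-(\gamma+o(1))/L$. By Proposition 3, permutations with $d>d_0$ can be ignored.

Proposition 4 supplies an array $(\xi_{ij})$ such that, typically, $\max|\xi_{ij}|\le CL$ and
$$\Big|\frac\theta2\Delta(\sigma)-\sum_{i\notin F}(\xi_{ii}+\xi_{i,\sigma(i)})\Big|\le CdL^2\sqrt{d/n}\quad\text{for all }\sigma. \tag{6}$$
We compute probabilities for this array conditionally on a typical $A$ as in Proposition 4(b). All estimates are uniform in such $A$.

Distinct vertices $i_1,\dots,i_k$ define a *path*, consisting of the $2k-1$ positions
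$$(i_1,i_1),\ (i_1,i_2),\ (i_2,i_2),\ \dots,\ (i_k,i_k).$$
For $k\ge2$, appending $(i_k,i_1)$ gives a *rooted cycle*. Its $k$ rotations represent the same *cycle*. Position $(i,j)$ has weight $\xi_{ij}+h$, with $h$ specified below. We write $S_0=0,S_1,S_2,\dots$ for the partial sums of the weights in the displayed order.

*Step 1: change of measure.* In Steps 1–3, assume $\gamma<4\pi^2$ and take $h=L^{-2}$. By (6), an error with $d\le d_0$ forces a cycle with at most $d_0$ vertices and nonnegative total weight. Fix $\varepsilon>0$, $\gamma_1$ and $\beta$ such that
$$\max(\gamma,0)<\gamma_1<\beta<\pi^2/(\tfrac12+2\varepsilon)^2 .$$

In Proposition 4(b), $\delta_p=O(L^{-5/2})$ for all $p\le2d_0$. Each factor of the density there is thus at most $n^{-1/2}e^{\gamma_1/(2L)}e^{-z}\phi_v(z)$, for a single $v=(1+o(1))L$.

Consider a path or rooted cycle with $k\le d_0$ vertices and $p$ positions. For any event $\mathcal E$ determined by its partial sums, we obtain
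$$\mathbb P(\mathcal E)\le n^{-p/2}e^{\gamma_1k/L}\,\tilde{\mathbb E}[e^{-S_p};\mathcal E]. \tag{7}$$
Under $\tilde{\mathbb E}$, the increments of $S$ are independent $\mathcal N(0,v)$.

*Step 2: heavy paths.* Call a path with at most $d_0$ vertices *heavy* if its weight is at least $H=(\frac12+\varepsilon)L$. A heavy path with the smallest number $k$ of vertices satisfies
$$S_{2j-2}\ge0,\qquad S_{2j-1}<H\qquad(1\le j\le k-1).$$
Otherwise a proper suffix or prefix would be heavy. By (7) and Proposition 5(a), a heavy path exists with probability at most
$$\sum_{k\ge1}Cn^{1/2}e^{-H}e^{-(\beta-\gamma_1)k/L}=O(Ln^{-\varepsilon}).$$

*Step 3: upper bound on $P_e$.* Let $u_k$ be the probability that some $k$-cycle has nonnegative weight, no path is heavy, and $\max|\xi_{ij}|\le CL$. There are at most $n^k/k$ cycles, and under $\tilde{\mathbb E}$ the density of $S_{2k}$ is at most $(4\pi kv)^{-1/2}$. So (7) gives
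$$u_k\le k^{-3/2}(4\pi v)^{-1/2}e^{\gamma_1k/L}. \tag{8}$$

For a second bound, root such a cycle at its smallest vertex. Its subpath from $i_a$ to $i_{a'}$ has weight $S_{2a'-1}-S_{2a-2}$ if $a\le a'$. If $a>a'$, the weight is this quantity plus $S_{2k}\ge0$. In both cases,
$$S_{2a'-1}-S_{2a-2}<H .$$
In particular, $\min_aS_{2a-2}$ lies in $[S_1-H,0]\subset[-C'L,0]$. Round this minimum down to a multiple $\ell$ of $\varepsilon L$. There are $O(1)$ possible values of $\ell$, and
$$S_{2j-2}\ge\ell,\qquad S_{2j-1}\le\ell+(\tfrac12+2\varepsilon)L\qquad(1\le j\le k).$$
These constraints do not involve the last increment. Integrating $e^{-S_{2k}}\mathbf 1\{S_{2k}\ge0\}$ over that increment gives at most $(2\pi v)^{-1/2}$. Hence (7) and Proposition 5(a) give
$$u_k\le Ck^{-1}L^{-1/2}e^{-(\beta-\gamma_1)k/L}. \tag{9}$$

Fix $K$. Use (8) and dominated convergence for $k\le KL$, and (9) for $k>KL$. Then
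$$\limsup_n\sqrt L\,P_e\le\frac1{\sqrt{4\pi}}\sum_{k\ge2}k^{-3/2}+C\int_K^\infty e^{-(\beta-\gamma_1)t}\,\frac{dt}t .$$
Letting $K\to\infty$ proves the upper bound in (i).

*Step 4: good cycles.* Now allow either case of the theorem, and take $h=0$. Put $k_0=\lceil L^{3/2}\rceil$ and fix $w\in(0,\frac12)$. In case (ii), choose $w$ so that $\pi^2/w^2<\gamma$.

Root each cycle at its smallest vertex. Call a cycle with $2\le k\le k_0$ vertices *good* if
$$|S_j|\le wL/2\quad(j\le2k),\qquad 1/L\le S_{2k}\le L^{1/4}.$$
By (6), the cyclic permutation defined by a good cycle has $\Delta>0$. Let $\mathcal G$ count the good cycles.

Two such cycles occupy at most $4k_0$ positions, with at most three in each row. On good cycles, all weights lie in $[-L,L]$. By Proposition 4(b), the first two moments of $\mathcal G$ change only by factors $1+o(1)$ if the $\xi_{ij}$ are replaced by independent $\mathcal N(-s^2,s^2)$ variables. We compute both moments after this replacement.

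With $v=s^2$, the mean is
$$\mu=(1+o(1))\sum_{k=2}^{k_0}\frac{e^{(\gamma+o(1))k/L}}k\,\tilde{\mathbb E}[e^{-S_{2k}};\text{ good}].$$
For fixed $k$, the constraint $|S_j|\le wL/2$ fails with probability $O(e^{-cL})$, so the expectation is $(1+o(1))(4\pi kL)^{-1/2}$. Thus
$$\mu\ge(1-o(1))\frac{\zeta(3/2)-1}{\sqrt{4\pi L}}. \tag{10}$$
In case (ii), Proposition 5(b) shows that the term $k=k_0$ is at least $\exp\{(\gamma-\pi^2/w^2-o(1))\sqrt L\}$. So $\mu\to\infty$ in that case.

*Step 5: second moment.* Vertex-disjoint pairs of cycles contribute at most $\mu^2$ to $\mathbb E\mathcal G^2$, and identical pairs contribute $\mu$.

Condition on the weights of a good cycle $\mathcal C$. Let $\mathcal C'\neq\mathcal C$ be a $k$-cycle that meets it. Their common positions form $j\ge1$ vertex-disjoint paths, with $u$ vertices in total. Each of these paths is a subpath of $\mathcal C$, so its weight is at most $wL+L^{1/4}$.

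If $\mathcal C'$ is good, its remaining $2k-2u+j$ weights sum to at least $-j(wL+L^{1/4})$. These weights are independent of those of $\mathcal C$, and each satisfies $\mathbb Ee^\xi=e^{-s^2/2}$. By Markov's inequality, this event has probability at most
$$\exp\{-(k-u)s^2-js^2/2+j(wL+L^{1/4})\}.$$

Given $(k,u,j)$, there are at most $k_0^{3j}n^{k-u}$ choices of $\mathcal C'$. Indeed, for each common path we choose its length and its starting places in the two cycles, and then we choose the other vertices. The conditional expected number of good $\mathcal C'$ is therefore at most
$$k_0^2\,e^{O(\sqrt L)}\sum_{j\ge1}\big(k_0^3\,n^{w-1/2+o(1)}\big)^j=o(1).$$
Hence $\mathbb E\mathcal G^2\le\mu^2+(1+o(1))\mu$. The Cauchy–Schwarz inequality, applied in the original model, gives
$$P_e\ge(1-o(1))\frac\mu{1+\mu}-O(n^{-8}).$$
With (10), this is the lower bound in (i). With $\mu\to\infty$, it proves (ii). $\square$

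**Proof of Corollary 1.** At $\rho^2=C_*L/n^{m-1}$, we have $N\rho^2=2nL+O(L)$. For $m\ge3$, this gives $\lambda^2-b^2\ge n$, so $\lambda-b\to\infty$. For $m=2$, it is the case $\gamma=0$ of Theorem 2.

Now let $C_0<C_*$. For $m\ge3$, we get $\lambda-b\to-\infty$, while $P_s=\Phi(\lambda-b)+o(1)$. For $m=2$, the correlation is eventually below that of Theorem 2(ii). Monotonicity finishes the proof. $\square$

The next two proofs use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a symmetric matrix $Q$ and $u>0$, with probability at least $1-2e^{-u}$,
$$|A^\top QA-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt u+\|Q\|_{\rm op}u). \tag{11}$$
Here $A$ is a vector in $\mathbb R^N$. We write $P_\sigma$ for the matrix of the map $A\mapsto A^\sigma$. Put $\eta=\sqrt{L/n}$ if $m=2$ and $\eta=\sqrt L/n$ if $m\ge3$.

**Proposition 1** (Moved edges and pairwise errors)**.** *In each model, the following hold uniformly over $\sigma\neq\mathrm{id}$.*

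*(a) Both $e(\sigma)$ and $|\Omega\setminus\Omega_F|$ equal $(1+O(1/n))N(1-x^m)$.*

*(b) Typically, for all $\sigma$ at once, both $\frac12\|A^\sigma-A\|^2$ and $\sum_{\omega\notin\Omega_F}A_\omega^2$ equal $(1+O(\eta))N(1-x^m)$.*

*(c) We have $\mathbb P(\Delta(\sigma)\ge0)\le(1-\rho^2)^{e(\sigma)/4}$. For transpositions $\tau\ne\tau'$,*
$$\mathbb P(\Delta(\tau)\ge0,\ \Delta(\tau')\ge0)\le(1-\rho^2)^{e(\tau\tau')/4}.$$

*(d) For a transposition $\tau$, we have $\mathbb P(\Delta(\tau)\ge0)=q$, and*
$$\frac{c\,(1-\rho^2)^{\nu/2}}{1+\rho\sqrt\nu}\le q\le(1-\rho^2)^{\nu/2}.$$

**Proof of Proposition 1.** (a) The number of tuples not contained in $F$ is $n^m(1-x^m)\ge dn^{m-1}$. This settles the non-symmetric model.

Only $O(dn^{m-2})$ of these tuples repeat a vertex, or contain both $i$ and $\sigma(i)$ for some $i\notin F$. In a symmetric model, the remaining tuples correspond $m!$-to-one to edges, and $\sigma$ moves all those edges. Finally, $N=(1+O(1/n))n^m/m!$ in these models.

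(b) Each quantity is a positive semidefinite quadratic form with operator norm at most $2$. Its trace is given by (a) and is at least $cdn^{m-1}$. Apply (11) with $u=(4m+2)dL$ and take a union bound.

(c) If $0\preceq Q\preceq I$, concavity of the logarithm gives
$$\mathbb Ee^{-\theta^2A^\top QA/2}=\det(I+\theta^2Q)^{-1/2}\le(1+\theta^2)^{-\operatorname{tr}Q/2}=(1-\rho^2)^{\operatorname{tr}Q/2}.$$
Integrating over $Z$ shows that $\mathbb Ee^{\theta\Delta(\sigma)/2}$ has this form, with $Q=(I-P_\sigma)^\top(I-P_\sigma)/4$. This matrix has trace $e(\sigma)/2$.

Likewise, $\mathbb Ee^{\theta(\Delta(\tau)+\Delta(\tau'))/2}$ has this form, with $Q=I-R^2$ and $R=(P_\tau+P_{\tau'})/2$. Here $R$ is symmetric, $\|R\|_{\rm op}\le1$, and $\operatorname{tr}Q=e(\tau\tau')/2$. Markov's inequality gives both claims.

(d) The variable $\|A^\tau-A\|^2$ has the law of $4\chi_\nu^2$. By (1), $\mathbb P(\Delta(\tau)\ge0)=\mathbb E\bar\Phi(\theta\chi_\nu)=q$, and the upper bound follows from (c).

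For the lower bound, use $\bar\Phi(y)\ge ce^{-y^2/2}/(1+y)$ and rescale the Gaussian integral. This gives $q\ge c(1-\rho^2)^{\nu/2}\,\mathbb E(1+\rho\chi_\nu)^{-1}$. Now apply Jensen's inequality. $\square$

**Proposition 2** (Correlation sums)**.** *Let $m\ge3$, with the notation of the proof of Theorem 1. Typically, for all $t$ with $|t-b|\le L$,*
$$\sum_{\rm near}w_\sigma(t)\le n^{-3/4},\qquad\sum_{\rm far}w_\sigma(t)\le2\,n!\,e^{-t^2/2},\qquad\sum_{\rm far}|r_\sigma|w_\sigma(t)\le2n^{-5/4}\,n!\,e^{-t^2/2}.$$

**Proof of Proposition 2.** In this range, $(2-o(1))nL\le t^2\le2nL$. Proposition 1(b), which includes $\|A\|^2$ as the case $F=\emptyset$, gives
$$1-r_\sigma=(1+O(\eta))(1-x^m).$$
For near $\sigma$, it follows that $r_\sigma>0$ and $1-r_\sigma\ge0.99\,md/n$. Then $w_\sigma(t)\le e^{-t^2(1-r_\sigma)/4}\le n^{-1.45d}$, and summing proves the first bound.

Next we show that, typically, the proportion of $\sigma$ with $|r_\sigma|>n^{-5/4}$ is at most $e^{-c\sqrt n}$. A uniform permutation has at least $k$ cycles of a given length with probability at most $1/k!$. So, outside a proportion $e^{-\sqrt n}$ of permutations, only $O(\sqrt n)$ vertices lie in cycles of length at most $m$.

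Every fixed edge consists of such vertices, so these permutations have $\operatorname{tr}P_\sigma=O(\sqrt N)$. Apply (11) to $(P_\sigma+P_\sigma^\top)/2$ with $u=c_1\sqrt n$ and $c_1$ small. Since $N\ge cn^3$, we obtain $|\langle A^\sigma,A\rangle|\le\frac12Nn^{-5/4}$ outside probability $2e^{-c_1\sqrt n}$. Markov's inequality and the typical bound $\|A\|^2\ge N/2$ prove the claim.

Now let $\sigma$ be far and put $f=|F|$. We have $|r_\sigma|\le x^m+O(\eta)$ and $x^m/(1+x^m)\le x^{3/2}/2$. Hence
$$e^{t^2/2}w_\sigma(t)=\exp\Big(\frac{t^2|r_\sigma|}{1+|r_\sigma|}\Big)\le\exp(fL\sqrt x+CL^{3/2}). \tag{12}$$
We sum the left side over far $\sigma$ and divide by $n!$, in three groups.

- Suppose $f\ge\sqrt n$. Then $\log f-L\sqrt x\ge2$. Indeed, this difference is at least $L/4$ when $x\le1/16$, and at least $\alpha L/2-\log16$ when $1/16<x\le1-\alpha$. The proportion of permutations with $f$ fixed points is at most $(e/f)^f$. This group therefore contributes at most $e^{CL^{3/2}}\sum_{f\ge\sqrt n}e^{-f}\le e^{-c\sqrt n}$.
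- Suppose $f<\sqrt n$ and $|r_\sigma|>n^{-5/4}$. The exponent in (12) is $o(\sqrt n)$, so by the claim this group also contributes at most $e^{-c\sqrt n}$.
- For every other $\sigma$, we have $|r_\sigma|\le n^{-5/4}$, and the left side of (12) is $1+o(1)$.

This proves the last two bounds. $\square$

**Proposition 3** (Permutations with many unfixed points)**.** *Let $m=2$ and $s^2=\lambda^2/(2n)\ge L-a$ for a fixed $a<1$. Typically, $\Delta(\sigma)<0$ for all $\sigma$ with $d>d_0=n/L^{10}$.*

**Proof of Proposition 3.** By (1), we may take $s^2=L-a$. Condition on an $A$ satisfying Proposition 1(b). As in Wu, Xu and Yu (2022), we separate the part of the noise that depends only on $F$. Put
$$V_\sigma=\frac1{\sqrt{2nN}}\sum_{\omega\notin\Omega_F}A_{\sigma\omega}Z_\omega,\qquad V'_F=\frac1{\sqrt{2nN}}\sum_{\omega\notin\Omega_F}A_\omega Z_\omega .$$
Then
$$\Delta(\sigma)/\sqrt{2nN}=-(1+O(\eta))\,s(1-x^2)+V_\sigma-V'_F .$$
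Since $\sigma$ permutes $\Omega\setminus\Omega_F$, both variables have variance $(1+O(\eta))(1-x^2)/(2n)$.

Any $K$ centered Gaussians of variance at most $v/(2n)$ are all bounded in absolute value by $\sqrt{v(\log K+10L)/n}$, outside probability $2n^{-10}$. We apply this separately for each $d$.

Suppose $x\ge1/2$. Counting at most $n^d$ permutations gives
$$V_\sigma\le(1+o(1))\sqrt{(1-x^2)(1-x)L}\le0.9\,s(1-x^2).$$
Since $\log\binom nd\le d\log(eL^{10})=o(dL)$, we also have $|V'_F|=o(s(1-x^2))$. So $\Delta(\sigma)<0$.

Suppose $x<1/2$. There are at most $n!/(n-d)!$ permutations with the given $d$, and
$$\log\frac{n!}{(n-d)!}\le n(1-x)(L-1)+nx\log\frac1x+O(L).$$
Uniformly in $x$, we have $2x\log(1/x)\le xL/4+o(1)$, as one sees by splitting at $x=e^{-L/8}$. Consequently,
$$V_\sigma\le(1-x^2)\sqrt{\frac{L-1+xL/4+o(1)}{1+x}}\le s(1-x^2)-\frac{c(1+xL)}{\sqrt L}.$$
The last step uses $s-\sqrt y\ge(s^2-y)/(2s)$ and $a<1$.

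Finally, $|V'_\emptyset|=O(\eta)$ typically, and $V'_\emptyset-V'_F$ has variance $(x^2+O(\eta))/(2n)$. Counting at most $2^n$ sets $F$ gives $|V'_F|\le x+O(n^{-1/5})$. Both this and $\eta s$ are $o((1+xL)/\sqrt L)$, so again $\Delta(\sigma)<0$. $\square$

**Proposition 4** (Reduction to a linear assignment problem)**.** *Let $m=2$ and $s^2=\lambda^2/(2n)=L+O(1)$. There is an array $(\xi_{ij})_{i,j\in[n]}$ with the following properties.*

*(a) Typically, $\max|\xi_{ij}|\le CL$ and (6) holds.*

*(b) For $A$ in a typical set, the following holds uniformly. Take $h\in\{0,L^{-2}\}$ and any $p\le2d_0$ distinct positions, at most three in each row. Given $A$, the corresponding variables $\xi_{ij}+h$ have joint density*
$$\prod_{l=1}^p e^{-s^2/2-z_l}\phi_{s^2}(z_l)\,\exp\{O(\delta_p)(L+z_l^2/L)\},\qquad\delta_p=\frac L{\sqrt n}+\frac{pL}n+\frac h{\sqrt L}.$$
*Here $e^{-s^2/2-z}\phi_{s^2}(z)$ is the density of $\mathcal N(-s^2,s^2)$.*

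**Proof of Proposition 4.** Regard $A,Y,Z$ as $n\times n$ matrices. They are symmetric in the symmetric models and have zero diagonal in the Wigner model. Put $\kappa=1$ in the non-symmetric model and $\kappa=1/2$ otherwise, so that $\kappa n\theta^2=2s^2(1+O(1/n))$. Define
$$W=\frac{\kappa\theta}2(YA^\top+Y^\top A),\qquad\xi_{ii}=s^2-W_{ii},\qquad\xi_{ij}=W_{ij}-s^2\quad(i\ne j).$$

Typically, all entries of $A$ are $O(\sqrt L)$. By (11), all entries of $AA^\top-nI$ and $A^\top A-nI$ are typically $O(\sqrt{nL})$. Fix such an $A$. Then $W$ is Gaussian, with
$$\mathbb EW_{ij}=\tfrac{\kappa\theta^2}2(AA^\top+A^\top A)_{ij}=2s^2\mathbf 1\{i=j\}+O(L^{3/2}/\sqrt n),$$
$$\operatorname{Cov}(W_{ij},W_{ij'})=\tfrac{\kappa\theta^2}4\big[(AA^\top+A^\top A)_{jj'}+O(L)\big]=s^2\mathbf 1\{j=j'\}+O(L^{3/2}/\sqrt n).$$
For $i\ne i'$, the entries $W_{ij}$ and $W_{i'j'}$ share only the noise variables $Z_{ii'}$ and $Z_{i'i}$. Their covariance is therefore $O(L^2/n)$.

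(b) On the chosen positions, the vector $((\xi_{ij}+h+s^2)/s)$ has mean entries $O(\delta_p)$. Its covariance is $I+E$, and bounding row sums gives $\|E\|_{\rm op}=O(\delta_p)=o(1)$. Its log-density at $u$ thus differs from the standard normal log-density by $O(\delta_p)(p+\|u\|^2)$. Substitute $u_l=(z_l+s^2)/s$.

(a) All means and variances of the $\xi_{ij}$ are $O(L)$, which gives the bound on the maximum.

We have $\Delta(\sigma)=\kappa\sum_{i,k}(A_{\sigma i,\sigma k}-A_{ik})Y_{ik}$, with the extra term $\frac12\sum_{i\notin F}(A_{\sigma i,\sigma i}-A_{ii})Y_{ii}$ in the multiset model. Write
$$A_{\sigma i,\sigma k}-A_{ik}=(A_{\sigma i,k}-A_{ik})+(A_{i,\sigma k}-A_{ik})+(A_{\sigma i,\sigma k}-A_{\sigma i,k}-A_{i,\sigma k}+A_{ik}).$$
The first two brackets contribute exactly $\sum_i(W_{i,\sigma i}-W_{ii})$ to $\frac\theta2\Delta(\sigma)$, and this is the sum in (6). The third bracket vanishes unless $i,k\notin F$.

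The remainder in (6) is thus a linear combination of at most $d^2$ entries of $Y$. Its coefficients are determined by $A$ and are $O(\theta\sqrt L)$. Its conditional mean is $O(\theta^2d^2L)$, and its conditional standard deviation is $O(\theta d\sqrt L)$. By a union bound, typically every remainder lies within $C\sqrt{dL}$ standard deviations of its mean. Since $\theta^2=O(L/n)$, (6) follows. $\square$

**Proposition 5** (Gaussian walk in a strip)**.** *Let $S$ start at $0$ and have independent $\mathcal N(0,v)$ steps, with $v=(1+o(1))L$. Fix $w>0$.*

*(a) For fixed $0<\beta<\pi^2/w^2$ and large $n$, uniformly in $\ell\in\mathbb R$ and $k\ge0$,*
$$\mathbb P(S_{2j-2}\ge\ell\text{ and }S_{2j-1}\le\ell+wL\text{ for }1\le j\le k)\le Ce^{-\beta k/L}.$$

*(b) For $k=\lceil L^{3/2}\rceil$,*
$$\mathbb P(|S_j|\le wL/2\text{ for }j\le2k,\ 1\le S_{2k}\le2)\ge\exp\{-(\pi^2/w^2+o(1))\sqrt L\}.$$

**Proof of Proposition 5.** (a) Translate the strip to $[-wL/2,wL/2]$, so that the starting point becomes arbitrary. Choose $a,\varepsilon>0$ with $a^2>\beta$ and $a(w/2+2\varepsilon)<\pi/2$. The function
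$$\psi(z)=\cos\big(a\min\{|z|/L,\ w/2+2\varepsilon\}\big)$$
takes values in $[c,1]$. We claim that, for every $z$,
$$\mathbb E[\psi(z+S_2);\ z\ge-wL/2,\ z+S_1\le wL/2]\le e^{-\beta/L}\psi(z).$$
The left side is zero if $z<-wL/2$, and it is $O(e^{-cL})$ if $z>(w/2+\varepsilon)L$. For all other $z$, it is at most
$$\mathbb E\cos\big(a(z+S_2)/L\big)+2\,\mathbb P(|S_2|>\varepsilon L)=e^{-a^2v/L^2}\psi(z)+O(e^{-cL}).$$
This proves the claim. Iterating it $k$ times proves (a).

(b) Embed $S$ in a Brownian motion, and put $R=wL/2$ and $T=2kv$. Brownian motion started at $0$ and killed outside $(-R,R)$ has, at time $T$, the density
$$\frac1R\sum_{j\ge1,\ j\text{ odd}}e^{-j^2\pi^2T/(8R^2)}\cos\frac{j\pi z}{2R}.$$
Here $\pi^2T/(8R^2)=(\pi^2/w^2+o(1))\sqrt L\to\infty$. So the first term dominates on $[1,2]$, and integrating over this interval proves (b). $\square$

## 3 Q&A

1. **Why does order two behave differently?**

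   For $m\ge3$, the threshold is set by far permutations, whose scores act like $n!$ independent normals. Near the threshold, transpositions contribute only $\binom n2q=n^{2-m+o(1)}$. By Theorem 1(ii), they become the main source of error once $\lambda-b$ passes $(1+o(1))\sqrt{2(m-2)L}$.

   For $m=2$, cycles of every fixed length reach the same order of probability together, which produces $\zeta(3/2)-1$. Long cycles then set the threshold. Their expected number grows like $e^{\gamma k/L}$, but their partial sums must stay in a strip of width about $L/2$, which costs about $e^{-4\pi^2k/L}$.

   As a result, exact and almost exact recovery separate when $m=2$. Suppose that $L-1+\varepsilon\le N\rho^2/(2n)\le L-(4\pi^2+\varepsilon)/L$ for a fixed $\varepsilon>0$. By Theorem 2 and Proposition 3, with probability tending to one the MLE is wrong but misplaces at most $n/L^{10}$ vertices.

2. **Does symmetry change the answer?**

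   It enters only through $N$ and $\nu$. Hu (2022) notes that counting the moved edges of a super-symmetric tensor is difficult for $m>3$. Proposition 1(a) avoids an exact count. A fixed edge that contains a moved vertex $i$ also contains $\sigma(i)$, so there are only $O(dn^{m-2})$ such edges.

3. **Which ideas come from earlier work?**

   The decomposition (1) and its control by the Hanson–Wright inequality appear in Ganassali (2020) and Hu (2022). The splitting in Proposition 3 is due to Wu, Xu and Yu (2022).

   The integral in Theorem 1(i) is the classical success probability for orthogonal signals in Gaussian noise (Gallager, 1968). Conditioning on the true score before taking a union bound is the tangential bound of Berlekamp (1980).

   Restricting the range of partial sums in first and second moment arguments comes from Ding (2013) and Mathieu and Wilson (2013). Ding, Sun and Wilson (2015) use it to find a $\pi^2$ correction for the minimum mean-weight cycle with independent exponential weights. The cycle argument for Theorem 2 follows their plan, with alternating vertex and edge weights that are dependent. Corrections of this type go back to Brunet and Derrida (1997).

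4. **What is not proved here?**

   The order $m$ is fixed throughout. For $m=2$, the boundary case $\gamma=4\pi^2$ is not settled, and the relative asymptotics of $P_e$ are given only in the regime of Theorem 2. No claim is made about computing the MLE efficiently.
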